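# The price of robustness for influence maximization on grids

Claude

*Autonomous unpublished manuscript*

**Abstract** In the robust influence maximization problem of Nannicini, Sartor, Traversi and Wolfler Calvo, an adversary sees the seeds and then raises node thresholds and lowers arc weights. The adversary has two budgets, and each individual change is capped. We ask how the number of seeds needed to reach $v$ nodes grows with the budgets. We answer this for $d$-dimensional grids with unit weights and a common integer threshold $2\le r\le d$. The dimension, the caps and the tolerance of the model are fixed, and $v$ is at most a small constant fraction of the grid. An explicit formula, valid for all values of both budgets, gives the number of seeds up to a constant factor if $d\le5$ or $d$ is prime, and up to a logarithmic factor otherwise. For a single budget $B$, with caps that let the adversary raise the required number of active neighbors from $r$ to $s$, where $r<s\le d+1$, the formula is

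$$\min\Big\{v^{\frac{s-1}{d}},\ v^{\frac{r-1}{d}}(1+B)^{\kappa}\Big\},\qquad \kappa=\min\Big\{\frac{d-r+1}{d},\frac{s-r}{d-r}\Big\}.$$

The two values of $\kappa$ correspond to two seeding strategies: many independent cascades, or a few reinforced ones.

**Keywords** Influence maximization · Robust optimization · Bootstrap percolation

**Mathematics Subject Classification** 90C17 · 90B10 · 05D99

## 1 Introduction

In a threshold model of influence, a node becomes active when it receives enough weight from its active neighbors. A few well-placed seeds can then activate a large part of a network. Such cascades can be fragile, because an economical seed set gives many nodes barely enough weight to activate them.

Nannicini et al. [13] address this with a robust model in the spirit of Bertsimas and Sim [3]. After the seeds are chosen, thresholds may increase by a total of $B_N$ and weights may decrease by a total of $B_A$. The relative change of each threshold and each weight is capped by $\Delta_N$ and $\Delta_A$, respectively. They give an exact algorithm, and observe in experiments that small budgets already destroy much of the influence. This paper asks for the law behind that observation: at what rate must seeds be added as the budgets grow, and how should they be arranged? We study the question on grids, where the nominal problem is well understood.

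**Literature review** Algorithmic work on influence maximization largely stems from Kempe et al. [11]; see He and Kempe [10] for robust versions of their stochastic models. For the deterministic model considered here, Nannicini et al. [13] prove that evaluating a seed set is NP-hard, and give inequalities comparing node budgets with arc budgets. Their study of how the optimum decays with the budgets is numerical.

With unit weights and a common threshold $r$, the diffusion is known as $r$-neighbor bootstrap percolation. For fixed $2\le r\le d$, activating a $d$-dimensional grid of side $n$ takes $\Theta(n^{r-1})$ seeds. Morrison and Noel [12] give general lower bounds, and Przykucki and Shelton [14] give the exact value for $r=d$. These results concern zero budgets.

Obstacles to bootstrap percolation have mainly been studied when both seeds and obstacles are random, see Gravner and McDonald [9], Gravner and Holroyd [7] and Gravner et al. [8]. Brešar et al. [4] consider an extremal version in the plane, in which the obstacles are placed before the seeds. An adversary who moves second appears in the leaky forcing of Dillman and Kenter [5], which has a different propagation rule. We know of no earlier result giving the order of the robust optimum on grids, even in the plane.

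**Contributions of this paper** For grids with unit weights and threshold $2\le r\le d$, we estimate the least number of seeds that guarantees influence $v$, for $v$ up to a small constant fraction of the nodes. The estimate is uniform in both budgets. For fixed dimension, caps and tolerance, it is tight up to a constant factor when $d\le5$ or $d$ is prime, and up to a logarithmic factor otherwise (Theorem 3). It has three consequences.

- In the plane, with threshold 2 and a node budget $B$, the optimal robust influence of $q$ seeds is $\Theta(\min\{n^2,\ q+q^2/(1+B)\})$, provided the cap allows a node with two active neighbors to be blocked.
- In dimension four or more, the cap can change the exponent of $B$. Under a loose cap, one should split the seeds into about $B$ independent groups. Under a tight cap, a bounded number of reinforced groups can be polynomially cheaper (Corollary 1).
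- The two budgets can act multiplicatively. Resisting both can take polynomially more seeds than resisting each separately (Corollary 2).

The lower bound must defeat every seed set. We enclose each seed in a box taken from a random dyadic subdivision, and show that the cost of blocking the union of the boxes is at most a sum of individual costs. Randomly shifted subdivisions are a familiar tool, see Arora [1], and our use of them is close in spirit to the deformation theorem of Federer and Fleming [6]. The upper bound thickens the classical seed set formed by coordinate subspaces, see, e.g., Balogh et al. [2].

Section 2 defines the model and the formula. Sections 3 and 4 prove the lower and the upper bound. Section 5 combines them and works out special cases, and Sect. 6 lists what remains open.

## 2 Problem formulation

Write $[h]=\{0,\dots,h-1\}$. The network has node set $V=[n]^d$, with arcs of weight 1 in both directions between nodes at distance 1. Every node has the same integer threshold $r$, with $2\le r\le d$.

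We fix caps $\Delta_N\ge0$ and $\Delta_A\in[0,1]$. We also fix the tolerance $\epsilon\in(0,1)$ with which [13] expresses that a node stays below its threshold. All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $d,r,\epsilon,\Delta_N,\Delta_A$.

**Definition 1** A set $A\subseteq V$ is *stable* if there are threshold increases $\theta_x\in[0,\Delta_Nr]$ with sum at most $B_N$, and weight decreases $\varphi_{ux}\in[0,\Delta_A]$ with sum at most $B_A$, such that

$$\sum_{u\in A,\ u\text{ adjacent to }x}(1-\varphi_{ux})+\epsilon\le r+\theta_x\qquad\text{for all }x\in V\setminus A. \tag{1}$$

The *robust influence* $\mathrm{RI}(Y)$ of a seed set $Y$ is the least size of a stable set containing $Y$. For $v\ge1$, let

$$q^*(v)=\min\{|Y|:\mathrm{RI}(Y)\ge v\}.$$

The value $\mathrm{RI}(Y)$ is the optimum of problem (1) of [13]. Their problem (R-IMP) maximizes it over sets of $q$ seeds. Since $\mathrm{RI}$ is monotone, the optimum of (R-IMP) is at least $v$ exactly when $q\ge q^*(v)$.

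The caps determine which nodes can be kept inactive. Let $s(a,b)$ be the least positive integer $\rho$ with $(1-b)\rho+\epsilon>(1+a)r$, or $\infty$ if there is none. Put

$$s_N=s(\Delta_N,0),\qquad s_A=s(0,\Delta_A),\qquad s_{NA}=s(\Delta_N,\Delta_A).$$

These are the numbers of active neighbors that overcome every permitted change of thresholds, of weights, and of both.

**Definition 2** For $r\le\rho\le d$, the *effective budget* $\Gamma_\rho$ is the largest of the following values that applies, or 0 if none applies:

$$B_N\ \text{ if }\rho<s_N,\qquad B_A\ \text{ if }\rho<s_A,\qquad \min\{B_N,B_A\}\ \text{ if }\rho<s_{NA}.$$

Note that $\Gamma_r\ge\dots\ge\Gamma_d$. Let $\partial_\rho A$ be the set of nodes of $V\setminus A$ with at least $\rho$ neighbors in $A$. The next result reduces stability to counting such nodes.

**Proposition 1** *There is a constant $C_0$ such that, for every $A\subseteq V$:*

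*(a) If $A$ is stable, then $|\partial_\rho A|\le C_0\Gamma_\rho$ for $r\le\rho\le d$.*

*(b) If $\partial_{d+1}A=\emptyset$ and $|\partial_\rho A|\le\Gamma_\rho/d^2$ for $r\le\rho\le d$, then $A$ is stable.*

*Proof* (a) Let $x\in\partial_\rho A$ have $a\ge\rho$ neighbors in $A$. Let $\varphi_x\le\Delta_Aa$ be the total decrease on the arcs from these neighbors to $x$. By (1), $\theta_x+\varphi_x\ge a+\epsilon-r\ge\epsilon$. Hence $|\partial_\rho A|\le(B_N+B_A)/\epsilon$. Moreover:

- If $\rho\ge s_N$, then $\varphi_x\ge s_N+\epsilon-(1+\Delta_N)r>0$, so $|\partial_\rho A|=O(B_A)$.
- If $\rho\ge s_A$, then $\theta_x\ge(1-\Delta_A)s_A+\epsilon-r>0$, so $|\partial_\rho A|=O(B_N)$.
- If $\rho\ge s_{NA}$, then (1) cannot hold at $x$, so $\partial_\rho A=\emptyset$.

In every case, the best applicable bound is $O(\Gamma_\rho)$.

(b) A node with fewer than $r$ neighbors in $A$ satisfies (1) without any change. Suppose some nodes outside $A$ have exactly $a$ neighbors in $A$, with $r\le a\le d$. Then $\Gamma_a>0$. We block these nodes by thresholds, by weights, or by both, according to the term that attains $\Gamma_a$ in Definition 2.

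Each such node takes at most $d$ from each budget used, and each budget used is at least $\Gamma_a$. Thus each value of $a$ consumes at most a fraction $1/d$ of either budget. □

We now define the formula. Given the target $v$, put $\Gamma_0=v$ and $\mathcal R=\{0\}\cup\{r,\dots,d\}$.

**Definition 3** Let $k_0=\max\{1,\min\{v,\Gamma_d\}\}$. For real $k\ge k_0$ and $1\le i\le d$, let $\ell_i(k)$ be the least real $\ell\ge1$ such that

$$k\,\ell^{\,d-\rho}\ge\Gamma_\rho\quad\text{for some }\rho\in\mathcal R\text{ with }\rho\le i. \tag{2}$$

Define

$$F(k)=k\prod_{i=1}^d\ell_i(k),\qquad F^*=\min_{k\ge k_0}F(k),\qquad \Sigma=\sum_{j\ge0}\frac1{F(2^jk_0)}.$$

Informally, $k$ is a number of groups of seeds, and $\ell_1(k),\dots,\ell_d(k)$ give the shape of each group. Explicitly,

$$\ell_i(k)=\max\Big\{1,\ \min_{\rho\in\mathcal R,\ \rho\le i}(\Gamma_\rho/k)^{1/(d-\rho)}\Big\}\quad\text{for }i<d,\qquad \ell_d(k)=1, \tag{3}$$

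where the last equality holds because $k\ge k_0$. In particular $\ell_1(k)\ge\dots\ge\ell_d(k)$. For $k\ge v$ we have $F(k)=k$, so $F^*$ is attained in $[k_0,v]$ and $F^*\le v$.

## 3 A scenario against every seed set

This section proves that $q^*(v)=\Omega(1/\Sigma)$. A box in the grid is stable at no cost, but a union of boxes has concave corners where nodes must be blocked. We choose the boxes so that each corner can be charged to a single box.

### 3.1 Boxes from a random subdivision

Independently for each direction $i\in\{1,\dots,d\}$, choose a chain $\mathbb Z=P_{i,0}\supset P_{i,1}\supset\cdots$. Here $P_{i,j+1}$ is one of the two residue classes modulo $2^{j+1}$ contained in $P_{i,j}$, selected by a fair coin.

The *height* $\lambda_i(t)$ of an integer $t$ is $2^j$ for the largest $j$ with $t\in P_{i,j}$. Almost surely all heights are finite, and

$$\Pr[\lambda_i(t)\ge\ell]\le1/\ell\qquad\text{for all real }\ell\ge1. \tag{4}$$

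For $y\in\mathbb Z^d$, let $L_1(y)\ge\dots\ge L_d(y)$ be the heights $\lambda_1(y_1),\dots,\lambda_d(y_d)$ in decreasing order.

**Definition 4** For $1\le a<d$, put $m_a(y)=L_a(y)$ and $R_a(y)=I_1\times\dots\times I_d$. Here $I_i$ is the maximal interval of integers containing $y_i$ in which every $t\ne y_i$ has $\lambda_i(t)\le m_a(y)$. For $a=d$, put $m_d(y)=1$ and $R_d(y)=\{y\}$.

If $m$ is a power of two, the integers of height greater than $m$ form a residue class modulo $2m$. Hence every side of $R_a(y)$ contains at most $4m_a(y)$ integers.

**Proposition 2** *Let $Z\subset\mathbb Z^d$ be finite. For each $y\in Z$ choose any $a(y)\in\{1,\dots,d\}$, and write $m(y)=m_{a(y)}(y)$. Let $U=\bigcup_{y\in Z}R_{a(y)}(y)$. For $1\le\rho\le d$, the number of points outside $U$ that have neighbors in $U$ in at least $\rho$ different coordinate directions is*

$$O\Big(\sum_{y\in Z:\ a(y)\ge\rho}m(y)^{d-\rho}\Big).$$

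*Proof* Let $z$ be such a point, and let $M$ be a set of exactly $\rho$ such directions. Choose $i\in M$ with $\lambda_i(z_i)$ smallest. Choose $y\in Z$ whose box $I_1\times\dots\times I_d$ contains a neighbor of $z$ in direction $i$. Then $z_j\in I_j$ for $j\ne i$, and $z_i$ is one of the two integers just outside $I_i$. We claim that

$$z_j=y_j\ \text{ for all }j\in M\setminus\{i\},\qquad\text{and}\qquad a(y)\ge\rho. \tag{5}$$

This is clear if $a(y)=d$. Otherwise, the maximality of $I_i$ gives $\lambda_i(z_i)>m(y)$. By the choice of $i$, every $j\in M\setminus\{i\}$ also has $\lambda_j(z_j)>m(y)$. The only element of $I_j$ that can have such a height is $y_j$, so $z_j=y_j$.

It follows that at least $\rho-1$ coordinates of $y$ have height greater than $L_{a(y)}(y)$. At most $a(y)-1$ coordinates have this property, which proves (5).

Given $y$, $M$ and $i$, condition (5) leaves at most $2(4m(y))^{d-\rho}$ choices for $z$. There are at most $d2^d$ choices for $M$ and $i$. □

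### 3.2 Choosing the boxes

Proposition 2 lets each seed choose its box without regard to the others. A small index $a$ gives a large box that concedes many nodes. A large index gives a small box, but may require blocking nodes with many active neighbors.

**Theorem 1** *For all $B_N,B_A\ge0$ and $1\le v\le n^d$, we have $q^*(v)=\Omega(1/\Sigma)$.*

*Proof* Let $Y$ be a seed set. Put $\psi(x)=(\lfloor x_1/2\rfloor,\dots,\lfloor x_d/2\rfloor)$ and $Z=\psi(Y)$. For $y\in Z$, define the cost

$$X(y)=\min_{1\le a\le d}\ \max_{\rho\in\mathcal R,\ \rho\le a}\ \frac{m_a(y)^{d-\rho}}{\Gamma_\rho},$$

where division by zero gives $\infty$. The choice $a=1$ involves only $\Gamma_0=v$, so $X(y)$ is finite. Let $a(y)$ attain the minimum, let $U$ be as in Proposition 2, and set

$$A=\{x\in V:\psi(x)\in U\}\supseteq Y.$$

The map $\psi$ gives the gaps between boxes thickness two, a standard device in bootstrap percolation (see, e.g., [8]). Indeed, if $x\in V\setminus A$, then in each direction one of its two neighbors in $\mathbb Z^d$ has the same image as $x$. So $x$ has at most one neighbor in $A$ per direction, and $\partial_{d+1}A=\emptyset$. Moreover, if $x\in\partial_\rho A$, then $\psi(x)$ has neighbors in $U$ in at least $\rho$ directions.

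Every point has $2^d$ preimages under $\psi$. Also, $m(y)^{d-\rho}\le\Gamma_\rho X(y)$ whenever $\rho\in\mathcal R$ and $\rho\le a(y)$. The bound on the sides of the boxes and Proposition 2 therefore give a constant $C_1\ge1$ such that

$$|A|\le C_1v\sum_{y\in Z}X(y),\qquad |\partial_\rho A|\le C_1\Gamma_\rho\sum_{y\in Z}X(y)\quad(r\le\rho\le d). \tag{6}$$

It remains to bound the total cost. Fix $y$ and $k\ge k_0$. If $X(y)>1/k$, then for every $a<d$ the number $\ell=L_a(y)$ satisfies (2) with $i=a$. Hence $L_a(y)\ge\ell_a(k)$ for all $a<d$.

The heights of the coordinates of $y$ are independent. Using (4), a union bound over their orderings, and $\ell_d(k)=1$, we get

$$\Pr[X(y)>1/k]\le\frac{d!}{\ell_1(k)\cdots\ell_{d-1}(k)}=\frac{d!\,k}{F(k)}.$$

The choice $a=d$ gives $X(y)\le1/\min\{v,\Gamma_d\}$, so $\min\{X(y),1\}\le1/k_0$. With $k_j=2^jk_0$, it follows that

$$\mathbb E\,\min\{X(y),1\}\le\sum_{j\ge1}\frac2{k_j}\Pr[X(y)>1/k_j]\le2\,d!\,\Sigma .$$

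Put $\eta=1/(C_1d^2)$ and suppose that $|Y|\le\eta/(2\,d!\,\Sigma)$. Then some choice of heights has $\sum_y\min\{X(y),1\}\le\eta$. Since $\eta<1$, no term of this sum is truncated, so $\sum_yX(y)\le\eta$.

By (6) and Proposition 1(b), the set $A$ is stable and $|A|\le v/d^2$. Thus $\mathrm{RI}(Y)<v$. □

## 4 Seed sets that resist every scenario

For integers $h_1\ge\dots\ge h_d\ge1$, define the *star*

$$T(h_1,\dots,h_d)=\bigcup_\pi\ [h_{\pi(1)}]\times\dots\times[h_{\pi(d)}],$$

where $\pi$ ranges over all permutations of $\{1,\dots,d\}$. It lies in the cube $Q=[h_1]^d$ and has at most $d!\prod_ih_i$ points. We show that a set containing a star either fills much of $Q$ or has many nodes to be blocked.

**Proposition 3** *If $Q\subseteq V$ and $T(h_1,\dots,h_d)\subseteq A\subseteq V$, then*

$$\frac{|A\cap Q|}{h_1^d}+3^d\sum_{2\le\rho\le d:\ h_\rho<h_{\rho-1}}\frac{|\partial_\rho A\cap Q|}{h_\rho^{\,d-\rho}}\ \ge\ 1. \tag{7}$$

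*Proof* Call $\rho$ a *drop* if $h_\rho<h_{\rho-1}$. We choose random points $p^d,\dots,p^1$. The point $p^d$ is uniform in $[h_d]^d$. If $\rho$ is a drop, then $p^{\rho-1}$ is uniform in $[h_{\rho-1}]^d$ and independent of the earlier points. Otherwise $p^{\rho-1}=p^\rho$. Thus each $p^\rho$ is uniform in $[h_\rho]^d$.

A *$\rho$-flat* is a subset of $\mathbb Z^d$ obtained by fixing $d-\rho$ coordinates. For a drop $\rho$, call a $\rho$-flat *mixed* if each fixed coordinate $i$ has value $p^\rho_i$ or $p^{\rho-1}_i$.

There are at most $3^d$ ways to specify a mixed $\rho$-flat. For each of them, the flat contains a given point with probability at most $h_\rho^{-(d-\rho)}$. Hence the second term of (7) bounds the probability that, for some drop $\rho$, a mixed $\rho$-flat meets $\partial_\rho A\cap Q$.

The first term of (7) is $\Pr[p^1\in A]$. It therefore suffices to prove $p^1\in A$ under the assumption that no such meeting occurs. We prove the following statement for $\rho=d,\dots,1$.

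> $(H_\rho)$ For all distinct directions $i_1,\dots,i_{\rho-1}$, the set $A$ contains every point obtained from $p^\rho$ by replacing coordinate $i_j$ with an element of $[h_j]$, for $j=1,\dots,\rho-1$.

Statement $(H_d)$ holds because $A$ contains the star, and $(H_1)$ says that $p^1\in A$. Assume $(H_\rho)$ with $\rho\ge2$. If $\rho$ is not a drop, then $(H_{\rho-1})$ is the special case in which coordinate $i_{\rho-1}$ keeps its value.

Now let $\rho$ be a drop, and fix $i_1,\dots,i_{\rho-2}$. Let $R\subseteq Q$ be the box with side $[h_j]$ in direction $i_j$ and side $[h_{\rho-1}]$ in all other directions. It contains $p^\rho$ and $p^{\rho-1}$. Any $\rho-1$ of its side lengths, in decreasing order, are at most $h_1,\dots,h_{\rho-1}$ respectively. So $(H_\rho)$ gives

$$R\cap\Psi\subseteq A\quad\text{for every }(\rho-1)\text{-flat }\Psi\text{ through }p^\rho. \tag{8}$$

We claim that $R\cap\Phi\subseteq A$ for every mixed $\rho$-flat $\Phi$. We use induction on the number $b$ of fixed coordinates in which $\Phi$ differs from $p^\rho$.

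For a free direction $i$ of $\Phi$, consider the slice $\Phi_i=\{x\in\Phi:x_i=p^\rho_i\}$. If $b=0$, then $R\cap\Phi_i\subseteq A$ by (8). If $b>0$, release one fixed coordinate of $\Phi_i$ that differs from $p^\rho$. This gives a mixed $\rho$-flat that contains $\Phi_i$ and has $b-1$ differences, so again $R\cap\Phi_i\subseteq A$.

Suppose that $(R\cap\Phi)\setminus A$ is nonempty, and take a point $x$ in it nearest to $p^\rho$ in the grid distance. Since $x$ lies in no slice $\Phi_i$, it differs from $p^\rho$ in all $\rho$ free directions. A step toward $p^\rho$ in any of these directions stays in $R\cap\Phi$, and lands in $A$ by the choice of $x$. Thus $x\in\partial_\rho A\cap Q$, contrary to our assumption. This proves the claim.

Apply the claim to a $\rho$-flat through $p^{\rho-1}$ whose free directions include $i_1,\dots,i_{\rho-2}$. This gives $(H_{\rho-1})$. □

**Theorem 2** *There is a constant $c_0>0$ such that $q^*(v)=O(F^*)$ for all $B_N,B_A\ge0$ and $1\le v\le c_0n^d$. The bound is attained by disjoint translates of one star.*

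*Proof* Let $k\in[k_0,v]$ attain $F^*$. Put $h_i=\lceil\ell_i(k)\rceil$, $K=1+3^ddC_0$ and $N=\lceil Kk\rceil$. Since $\ell_1(k)=(v/k)^{1/d}$, we have $Nh_1^d\le2^{d+1}Kv$. For small $c_0$ this is at most $(n/2)^d$, so $V$ contains $N$ disjoint cubes of side $h_1$.

Let $Y$ consist of a translate of $T(h_1,\dots,h_d)$ in each cube. Then $|Y|=O(F(k))$.

Let $A\supseteq Y$ be stable. If $\rho$ is a drop, then $\ell_\rho(k)<\ell_{\rho-1}(k)$. The index that witnesses (2) for $\ell_\rho(k)$ must therefore be $\rho$ itself. Hence $\rho\ge r$ and $kh_\rho^{d-\rho}\ge\Gamma_\rho$. We also have $kh_1^d\ge v$.

Inequality (7) holds in each of the $N$ cubes. Summing it and applying Proposition 1(a) gives

$$Kk\le N\le\frac{k\,|A|}{v}+3^ddC_0\,k .$$

By the choice of $K$, we conclude that $|A|\ge v$. □

## 5 The price of robustness

### 5.1 Arbitrary budgets

We first compare the two bounds.

**Theorem 3** *Let $2\le r\le d$, $B_N,B_A\ge0$ and $1\le v\le c_0n^d$. Then*

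$$q^*(v)=O(F^*)\qquad\text{and}\qquad q^*(v)=\Omega\big(F^*/\log(2v)\big).$$

*If $d\le5$ or $d$ is prime, then $q^*(v)=\Theta(F^*)$.*

*Proof* The upper bound is Theorem 2. In $\Sigma$, at most $1+\log_2v$ terms have $2^jk_0\le v$, and each is at most $1/F^*$. The other terms sum to at most $2/v\le2/F^*$. Theorem 1 now gives the general lower bound.

For the last statement we show that $\Sigma=O(1/F^*)$. By (3), the range $[k_0,\infty)$ splits into $O(1)$ intervals of positive length on which each $\ell_i(k)$, $i<d$, is proportional to a power $k^{-e_i}$. Each $e_i$ is either 0 or $1/(d-\rho)$ for some $\rho\in\mathcal R$ with $\rho\le i$.

On such an interval, $F(k)$ is proportional to $k^{1-e}$, where $e=e_1+\dots+e_{d-1}$. Only finitely many values of $e$ are possible. If $e\ne1$, the terms of $\Sigma$ in this interval form a geometric progression and sum to $O(1/F^*)$. It remains to exclude $e=1$.

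If $e_1=0$, then all $\ell_i(k)$ equal 1 and $e=0$. Otherwise $e_1=1/d$. In that case $e$ is the sum of a fraction $j/d$, with $1\le j\le d-1$, and of fractions with denominators less than $d$. For prime $d$, such a sum is not an integer.

The remaining case is $d=4$, where $e=1$ would require $\{e_2,e_3\}=\{1/4,1/2\}$. The minimum defining $\ell_3(k)$ would then be attained at $\rho=0$ or $\rho=2$. That index is also available for $\ell_2(k)$, so $\ell_2(k)=\ell_3(k)$ on the interval. This contradicts $e_2\ne e_3$. □

### 5.2 A single budget

Suppose that $(B_N,B_A)$ is $(B,0)$, $(0,B)$ or $(B,B)$. Let $s$ be $s_N$, $s_A$ or $s_{NA}$ respectively, and replace it by $d+1$ if it is larger. Then $\Gamma_\rho=B$ for $r\le\rho<s$, and $\Gamma_\rho=0$ for $s\le\rho\le d$. If $s=r$, the adversary cannot block any node, so we assume $s>r$. Put

$$\alpha=\frac{d-r+1}{d},\qquad \beta=\frac{s-r}{d-r},\qquad \kappa=\min\{\alpha,\beta\},$$

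with $\beta=\infty$ if $r=d$.

**Corollary 1** *In this setting, let $r<s\le d+1$, $B\ge0$ and $1\le v\le c_0n^d$. If $\alpha\ne\beta$, then*

$$q^*(v)=\Theta\Big(\min\big\{v^{(s-1)/d},\ v^{(r-1)/d}(1+B)^\kappa\big\}\Big). \tag{9}$$

*If $\alpha=\beta$, the upper bound in (9) still holds, and the lower bound holds after division by $\log(2+B)$. This case cannot occur when $d$ is a prime power.*

*Proof* First let $s=d+1$, so that $\kappa=\alpha<\beta$. Here $k_0=\max\{1,\min\{v,B\}\}$, and $\ell_i(k)=1$ for $i\ge r$. Hence $F(k)\ge v^{(r-1)/d}k^\alpha$, with equality at $k_0$. Theorems 1 and 2 give $q^*(v)=\Theta(v^{(r-1)/d}k_0^\alpha)$, which is (9).

Now let $s\le d$, so that $k_0=1$ and $r<d$. Put $H=\max\{1,v/k\}^{1/d}$ and $m=\max\{1,B/k\}^{1/(d-r)}$. By (3), $\ell_i(k)$ equals $H$ for $i<r$, $\min\{H,m\}$ for $r\le i<s$, and 1 for $i\ge s$. Thus $F=\min\{F_1,F_2\}$, where

$$F_1(k)=kH^{s-1}\ge v^{(s-1)/d}k^{1/d},\qquad F_2(k)=kH^{r-1}m^{s-r}\ge v^{(r-1)/d}\max\{k^\alpha,B^\beta k^{\alpha-\beta}\}.$$

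The first inequality is an equality at $k=1$, and the second is an equality for $k\le v$.

For the upper bound, the choice $k=1$ gives

$$F^*\le\min\{v^{(s-1)/d},\ v^{(r-1)/d}(1+B)^\beta\}.$$

The choice $k=\min\{v,1+B\}$ gives $F^*\le v^{(r-1)/d}(1+B)^\alpha$.

For the lower bound, use $1/F\le1/F_1+1/F_2$ and sum over $k=1,2,4,\dots$. The terms $1/F_1$ sum to $O(v^{-(s-1)/d})$. The terms $1/F_2$ sum to at most

$$v^{-(r-1)/d}\Big(B^{-\beta}\sum_{k\le B}k^{\beta-\alpha}+\sum_{k>B}k^{-\alpha}\Big),$$

where the first part is absent if $B<1$. The bracket is $O((1+B)^{-\kappa})$ if $\alpha\ne\beta$, and at most a factor $O(\log(2+B))$ larger otherwise. Theorem 1 gives the stated bounds.

Finally, $\alpha=\beta$ means that $r<d$ and $d(s-r)=(d-r)(d-r+1)$. Then $d$ divides $r(r-1)$. The two factors are coprime, positive and less than $d$, so $d$ is not a prime power. □

When $\alpha\ne\beta$, inverting (9) shows that the optimum of (R-IMP) with $1\le q\le n^d$ seeds is

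$$\Theta\Big(\min\Big\{n^d,\ \ q^{d/(s-1)}+\big(q/(1+B)^{\kappa}\big)^{d/(r-1)}\Big\}\Big).$$

The proof identifies three seeding strategies. For $\alpha\neq\beta$, one of them is always optimal up to a constant factor.

- *Splitting* gives the exponent $\alpha$. It uses about $B$ thin stars. Each is cheap to stop, but the adversary cannot stop most of them.
- *Reinforcing* gives the exponent $\beta$. It uses a bounded number of stars, thickened to width about $B^{1/(d-r)}$ in $s-r$ further directions.
- *Full protection* costs $v^{(s-1)/d}$. It seeds as if every node required $s$ active neighbors, and then the size of the budget is irrelevant.

The next table gives $\kappa$ for $r=2$. For small $\epsilon$, the row $s=3$ corresponds to a node budget with $\Delta_N=0.1$, the cap used in the main experiments of [13]. With this cap, the exponent is largest in dimension three.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
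|---|---|---|---|---|---|---|
| tight cap, $s=3$ | 1/2 | 2/3 | 1/2 | 1/3 | 1/4 | 1/5 |
| loose cap, $s=d+1$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |

For $r=d$, $v=c_0n^d$ and $1\le B\le n^d$, formula (9) says that seeds of density $p$ can withstand a budget of order $p^d$ per node. The same power governs random obstacles for $d=2$ [9], and, up to logarithms, a modified activation rule for $d=3$ [8]. Our results concern optimized seeds and adversarial obstacles, and we draw no conclusion about the random models.

### 5.3 Interaction of the two budgets: a case study

If both caps are loose, meaning $s_N,s_A>d$, then every $\Gamma_\rho$ with $r\le\rho\le d$ equals $\max\{B_N,B_A\}$. The budgets are then interchangeable up to constants. This agrees with the symmetry that Nannicini et al. [13, Sect. 7.1] observe on a small-world graph without caps. Unequal caps can produce a different behavior.

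**Corollary 2** *Let $d=4$, $r=2$, $\Delta_N=0.1$, $\Delta_A=1$ and $\epsilon\le0.2$. If $1\le B_A\le B_N$ and $B_N^2/B_A\le v\le c_0n^4$, then*

$$q^*(v)=\Theta\big(v^{1/4}B_N^{1/2}B_A^{1/4}\big).$$

*Proof* Here $s_N=3$ and $s_A=\infty$. So $\Gamma_2=B_N$, $\Gamma_3=\Gamma_4=B_A$ and $k_0=B_A$. For $k\ge k_0$, the assumption on $v$ gives $(B_N/k)^{1/2}\le(v/k)^{1/4}$. By (3),

$$F(k)=k\,\max\{1,v/k\}^{1/4}\max\{1,B_N/k\}^{1/2}\ge v^{1/4}B_N^{1/2}k^{1/4},$$

with equality at $k=k_0$. The claim follows from Theorem 3. □

For example, take $B_A=b\ge1$, $B_N=b^2$ and $b^4\le v\le c_0n^4$. By Corollary 1, the node budget alone multiplies the nominal number of seeds by $\Theta(b)$, and the arc budget alone multiplies it by $\Theta(b^{3/4})$. Together they multiply it by $\Theta(b^{5/4})$. The seed set of Theorem 2 combines two strategies here: it splits against the arc budget and reinforces each group against the node budget.

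## 6 Conclusions

On grids with unit weights and threshold $2\le r\le d$, the number of seeds needed for a given robust influence, up to a small constant fraction of the nodes, is described by a minimization over one parameter. Translates of a single star are optimal up to a constant factor when $d\le5$ or $d$ is prime. With a single budget, the same holds in every dimension provided $\alpha\ne\beta$.

We have not determined whether the logarithmic gap in the remaining cases is real. For a single budget, the first such cases are $(d,r,s)=(6,3,5)$ and $(6,4,5)$. Our proofs rely on the product structure of the grid and on equal weights. Direction-dependent weights, and the rewired arcs of the small-world instances in [13], would need further ideas.
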